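# LONG HORIZONS, YET FEW SENSITIVE STATES: HOW SHARP A REWARD MAXIMUM CAN BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-aware policy optimization protects a policy against perturbations of its parameters. We ask how much such a perturbation can cost a softmax policy whose optimality gap is known. With effective horizon $H=1/(1-\gamma)$, we prove that the logarithm of the gap changes by at most the sum of the $k$ largest per-state logit changes. The count $k$ is explicit and has order $\sqrt H$ at moderate gaps. The inequality has an optimal constant, and its converse holds up to a universal factor for every profile of logit changes. As a consequence, the worst-case smoothness constant of the tabular softmax return is $\Theta(H^{3/2})$ and its Lipschitz constant is $\Theta(H^{5/4})$. The best dimension-free bounds previously known to us are $O(H^2)$ and $O(H^{3/2})$. We also determine the worst-case adversarial and Gaussian sharpness at every radius. Both saturate at the scale $(1-\gamma)^{1/4}$.

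## 1 INTRODUCTION

Reward landscapes in reinforcement learning contain cliffs, where a small change of parameters ruins a good policy (Sullivan et al., 2022). Flat regions have been linked to robustness against action noise (Lee & Yoon, 2025). This link motivates training policies with sharpness-aware minimization (SAM; Foret et al., 2021).

Anonymous (2027) recently brought Momentum-SAM (mSAM; Becker et al., 2025) to policy optimization. That paper uses three notions of sharpness: the worst loss in a ball of radius $\rho$, the top Hessian eigenvalue, and the mean change in return under Gaussian parameter noise. Its stationarity guarantee contains an error $L^2\rho^2$, with smoothness constant $L=8H^3$ for softmax policies.

This account leaves two things unsettled. 1) The possible sizes of the three measures are unknown, so there is no scale against which to judge a radius. 2) Sharpness is treated separately from optimality, although a good enough policy might be flat automatically. Both come down to one question: *How sharp can the return be at a policy with a given optimality gap?*

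We answer it for softmax policies. Our bounds do not depend on the numbers of states and actions, the transitions, or the initial distribution.

**Contributions.**

- We characterize, up to a universal factor, the logit perturbations that can move a policy between two given gaps (Theorems 1 and 2). This determines the radius that the SAM adversary needs (Corollary 1).
- We show that the largest Hessian eigenvalue at gap at most $\Delta$ has worst-case order $\sqrt H\,\Delta\log(e^2H/\Delta)$. In particular $L\le4H^{3/2}$, and this exponent is optimal (Theorem 3).
- We show that adversarial and Gaussian sharpness both have worst-case order $\min\{H,\rho H^{5/4}\}$ (Theorem 4).

### 1.1 Related Work

The constant $8H^3$ is due to Agarwal et al. (2021); see also Mei et al. (2020). It remains in current use (Kumar et al., 2026). The closest result to ours is that of Yuan et al. (2022). Using second moments of the score function, they show that the tabular softmax return is $(2-1/|\mathcal A|)H^2$-smooth and $H^{3/2}$-Lipschitz. We improve both exponents and prove that ours are optimal. Mei et al. (2021) bound the Hessian by the gradient norm, with a factor that depends on the number of states and on distribution mismatch.

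Our proof joins two known ideas. The first is that relative perturbations of a Markov chain can be controlled row by row, at a cost proportional to the number of states (O'Cinneide, 1993; Solan, 2003). The second is change of measure by Hölder's inequality, as in Harnack inequalities with a power (Wang, 1997) and Rényi differential privacy (Mironov, 2017). The Rényi estimate inside Lemma 2 is from Cesar & Rogers (2021). Corridors are standard hard instances for policy search (Kakade & Langford, 2002). To our knowledge, the combined inequality, its converse, and the resulting exponents are new.

## 2 PRELIMINARIES

**MDPs and softmax policies.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, rewards $r\in[0,1]$, a discount $\gamma\in(0,1)$, and an arbitrary initial distribution $\mu$. Put $H=1/(1-\gamma)$. Logits $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ define the policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Its discounted return from $\mu$ is $V(\theta)\in[0,H]$.

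**Gap and level.** The gap is $\Delta(\theta)=V^*(\mu)-V(\theta)$. All softmax policies have full support, so the gap is either always zero or always positive. We exclude the first case and define the *level*

$$\ell(\theta)=2+\log\frac{H}{\Delta(\theta)}\ \ge 2 .$$

Better policies have higher levels.

**Measures of sharpness.** Besides $\lambda_{\max}(-\nabla^2V)$, we consider

$$S_\rho(\theta)=\max_{\|\epsilon\|_2\le\rho}\big(V(\theta)-V(\theta+\epsilon)\big),\qquad G_\rho(\theta)=\mathbb E\,|V(\theta+\rho Z)-V(\theta)|,$$

where $Z$ is a standard Gaussian vector. The first is the SAM sharpness. The second is the low-pass-filter measure of Anonymous (2027), before division by the return. The symbols $\gtrsim$ and $\asymp$ hide only universal constants.

## 3 METHOD

### 3.1 Counting Only the Largest Changes

For a logit perturbation $w$, define its *oscillation* at $s$ by $\omega_s=\max_aw(s,a)-\min_aw(s,a)$. For real $k>0$, set

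$$\|w\|_{(k)}=\max\Big\{\sum_sI_s\omega_s:\ 0\le I_s\le1,\ \sum_sI_s\le k\Big\}.$$

For integer $k$, this is the sum of the $k$ largest oscillations, that is, their Ky Fan norm (Bhatia, 1997). It is nondecreasing in $k$, while $\|w\|_{(k)}/k$ is nonincreasing. Since $\omega_s^2\le2\sum_aw(s,a)^2$, the Cauchy–Schwarz inequality gives

$$\|w\|_{(k)}\le\sqrt{2k}\,\|w\|_2. \tag{1}$$

Let $\tau$ be the $\lceil k\rceil$-th largest oscillation, or zero if there are fewer states. Then

$$\|w\|_{(k)}=k\tau+\sum_s(\omega_s-\tau)_+. \tag{2}$$

### 3.2 Discussion

Equation (2) splits a perturbation into a uniformly small part and a sparse part. An oscillation $\omega$ at a single state changes the level by at most $\omega$, however often that state is visited. A small oscillation $\tau$ at every state changes a moderate level by order $\tau\sqrt H$, because the scores along a trajectory form a martingale. The two estimates balance at about $\sqrt H$ states. A Euclidean budget $\rho$ spread over that many states has effect $\rho H^{1/4}$.

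## 4 THEORETICAL RESULTS

We begin with the inequality between two policies and its converse, and then derive the sharpness bounds. Appendix A contains all proofs. For levels $\ell\ge\ell'$, write

$$k(\ell,\ell')=\min\Big\{\sqrt{H\ell\ell'/8},\ H\ell'\Big\}.$$

**Theorem 1 (Only $k$ states matter).** *In every MDP, any $\theta,\theta'$ with levels $\ell\ge\ell'$ satisfy*

$$\log\frac{\Delta(\theta')}{\Delta(\theta)}=\ell-\ell'\ \le\ \|\theta-\theta'\|_{(k)},\qquad k=k(\ell,\ell'). \tag{3}$$

The statement involves only logits, so it also applies when a neural network produces them. In the tabular case, (1) turns it into a certificate for the SAM objective:

$$\max_{\|\epsilon\|_2\le\rho}\Delta(\theta+\epsilon)\le\Delta(\theta)\exp\Big(\rho\,(H/2)^{1/4}\sqrt{\ell(\theta)}\Big).$$

**Theorem 2 (Converse).**

*(a) Let $\gamma\ge1/2$, $\ell>\ell'\ge6$ and $k=k(\ell,\ell')$. Take any finite list of oscillations whose norm $\|\cdot\|_{(k)}$ is at least $450(\ell-\ell')$. Then some two-action MDP has parameters with $\ell(\theta')=\ell'$ and $\ell(\theta)\ge\ell$, such that $\theta-\theta'$ has exactly the listed oscillations and is zero at all other states.*

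*(b) For every $C<1$, inequality (3) fails in some MDP when its right side is multiplied by $C$.*

Let $\rho^*(\ell,\ell')$ be the infimum of $\|\theta-\theta'\|_2$ over all MDPs with discount $\gamma$ and all pairs with levels $\ell$ and $\ell'$.

**Corollary 1 (The radius an adversary needs).** *For $\gamma\ge1/2$ and $\ell>\ell'\ge6$, with $k=k(\ell,\ell')$,*

$$\frac{\ell-\ell'}{\sqrt{2k}}\ \le\ \rho^*(\ell,\ell')\ \le\ 450\,\frac{\ell-\ell'}{\sqrt k}.$$

*Some pair with these levels has distance at most the upper bound.*

For $\ell\ge12$, this reads $\rho^*(\ell,6)\asymp\max\{\ell^{3/4}H^{-1/4},\ \ell H^{-1/2}\}$. Suppose we want the gap to stay below $e^{-4}H$, about 2% of the return range, throughout the SAM ball. The nominal level that guarantees this in every MDP is therefore

$$\ell\ \asymp\ 1+\min\{\rho^{4/3}H^{1/3},\ \rho H^{1/2}\}.$$

Up to radius $H^{-1/4}$, a fixed relative accuracy already implies this protection. Beyond it, the required accuracy is exponential.

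**Theorem 3 (Slope and curvature).** *At every $\theta$, with $\Delta=\Delta(\theta)$ and $\ell=\ell(\theta)$,*

$$\begin{aligned}
\|\nabla V\|_2&\le\min\big\{(H/2)^{1/4}\Delta\sqrt\ell,\ \ 0.7H^{5/4}\big\},\\
\|\nabla^2V\|_{\rm op}&\le\min\big\{3\sqrt H\,\Delta\ell,\ \ 4H^{3/2}\big\},\\
|\operatorname{tr}\nabla^2V|&\le\min\big\{\sqrt{H/2}\,\Delta\ell,\ \ H^{3/2}\big\}.
\end{aligned}$$

*Conversely, let $\gamma\ge1/2$, $0<\Delta_0\le e^{-4}H$ and $\ell_0=2+\log(H/\Delta_0)$. In some two-action MDP,*

$$\sup_{\Delta(\theta)\le\Delta_0}\|\nabla V\|_2\gtrsim H^{1/4}\Delta_0\sqrt{\ell_0},\qquad \sup_{\Delta(\theta)\le\Delta_0}\lambda_{\max}(-\nabla^2V)\gtrsim\sqrt H\,\Delta_0\ell_0 .$$

Taking $\Delta_0=e^{-4}H$ shows that the exponents $5/4$ and $3/2$ are optimal.

**Theorem 4 (Sharpness at every radius).** *For every $\rho>0$,*

$$S_\rho\le\min\{H,\ 0.7\rho H^{5/4}\},\qquad G_\rho\le\min\{H,\ 1.2\rho H^{5/4}\}.$$

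*For $\gamma\ge1/2$, the supremum of either quantity over MDPs and policies is $\asymp\min\{H,\rho H^{5/4}\}$.*

The Gaussian perturbation has norm about $\rho\sqrt{|\mathcal S||\mathcal A|}$. Even so, its worst-case effect matches that of an adversary with total budget $\rho$.

**Remark (mSAM).** Take $\gamma=0.99$ and $\rho=0.01$, two values used by Anonymous (2027). With $L=8H^3$, the error $L^2\rho^2$ in their Eq. (19) equals $6.4\times10^9$. This is vacuous for tabular softmax policies, because Theorem 3 gives $\|\nabla V\|_2^2\le4.9\times10^4$ everywhere. With $L=4H^{3/2}$, the same term is $1600$, and their step-size condition is relaxed by a factor of $2000$.

**Remark (shared parameters).** If a network moves the logits of all states by oscillation $\rho$, the right side of (3) can reach $k\rho$. The relevant radius is then $H^{-1/2}$, and Theorem 2 shows that this scale occurs. The fourth root is specific to a Euclidean budget on the logits.

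## 5 A WORST-CASE ENVIRONMENT

All lower bounds come from one corridor. It has states $0,\dots,m+1$, an absorbing pit, and an absorbing safe state. The agent starts at $m\ge1$.

- At states $1,\dots,m$, the two actions move one step left or one step right.
- At state $0$, both actions lead to the pit with probability $1/(1+\kappa_0)$, and to state $1$ otherwise.
- At state $m+1$, both actions lead to $m$ with probability $e^{-\lambda}$, and to the safe state otherwise.

Here $\kappa_0,\lambda>0$. The reward is $1-\nu$ in the pit, where $0<\nu\le1$, and $1$ elsewhere. Always moving right earns $H$. Hence $\Delta=\nu H\,\mathbb E\gamma^{T}$, where $T$ is the time of reaching the pit.

## 6 CONCLUSION

The optimality gap of a softmax policy limits its sharpness, through the $k$ most perturbed states alone. For tabular policies, this makes $(1-\gamma)^{1/4}$ the worst-case length scale of the return and fixes the order of all three sharpness measures.

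**Limitations & Future Work.** The results are worst-case statements, and we report no experiments. The converse covers gaps up to $e^{-4}H$, uses order $k$ states, and has an unoptimized constant. Lemma 1 relies on bounded likelihood ratios, so our theorems do not cover the Gaussian policies used in continuous control. The corresponding law for those policies is left open.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## APPENDIX A: PROOFS

**Notation.** For a cost $c(s,a)\ge0$, let $U_\theta(s)$ be its discounted value under $\pi_\theta$. Put

$$W_\theta=c+\gamma PU_\theta,\qquad A_\theta=W_\theta-U_\theta,\qquad F(\theta)=\sum_s\mu(s)U_\theta(s).$$

Let $D(s)=\sum_t\gamma^t\Pr(s_t=s)$, and let $P_\pi$ be the state kernel under $\pi$. The policy gradient formula is

$$\partial_wF=\sum_sD(s)\sum_a\pi(a|s)A(s,a)w(s,a). \tag{4}$$

The three costs

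$$\frac{V^*(s)-Q^*(s,a)}{H},\qquad \frac rH,\qquad\frac{1-r}H \tag{5}$$

give $F=\Delta/H$, $F=V/H$ and $F=1-V/H$, respectively. Each has $W_\theta\le1$ for all $\theta$. For the first, this holds because $W_\theta(s,a)=(V^*(s)-Q^{\pi_\theta}(s,a))/H$.

Finally, set $h=\sqrt{H/8}$ and $\psi(u)=u(2-\log u)$, with $\psi(0)=0$. The function $\psi$ is concave and increasing on $[0,e]$. Note that $k(\ell,\ell')\ge h\ell'$. Lemmas 1–3 are proved in Appendix A.5, independently of the theorems.

### A.1 Proof of Theorem 1

Use the first cost in (5). Let $w=\theta-\theta'$, take $\tau$ as in (2), and suppose that $\ell-\ell'>\|w\|_{(k)}$. Then $y=\ell-\sum_s(\omega_s-\tau)_+$ satisfies

$$\ell'+k\tau<y\le\ell .$$

Form $\theta''$ by adding $w$ to $\theta'$, after scaling $w(s,\cdot)$ by $\tau/\omega_s$ at each state with $\omega_s>\tau$. The oscillations of $\theta''-\theta'$ are at most $\tau$, and those of $\theta-\theta''$ equal $(\omega_s-\tau)_+$. Lemma 1 gives $\ell(\theta'')\ge y$.

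Choose $p$ with $\ell'+k\tau<p\ell'<y$. Then $p>1$ and $\tau<(p-1)\ell'/k$.

- If $k=H\ell'$, then $\tau\le(p-1)/H$.
- Otherwise $k^2=H\ell\ell'/8\ge Hp\ell'^2/8$, so $\tau^2\le8(p-1)^2/(Hp)$.

In either case Lemma 2 applies and gives $\ell(\theta'')\le p\ell'<y$. This is a contradiction. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**A recursion.** In the corridor, regard the pit as state $-1$. Let $f_i=\mathbb E_i\gamma^{T_{i-1}}$, where $T_{i-1}$ is the hitting time of $i-1$. Put $z_i=1-\gamma f_i$ and $\alpha=1-\gamma^2$. By the Markov property,

$$\Delta=\nu H\prod_{i=0}^mf_i .$$

Let $\kappa_i$ be the odds of moving right at $i$. Conditioning on the first step gives $(1+\kappa_i)f_i=\gamma+\gamma\kappa_if_{i+1}f_i$. Equivalently, for $0\le i\le m$,

$$f_i=\frac{\gamma}{1+\kappa_iz_{i+1}},\qquad \kappa_i=\frac{z_i}{z_{i+1}}\cdot\frac{1-\alpha/z_i}{\gamma f_i}. \tag{6}$$

The boundary values are $f_{m+1}=f:=\gamma e^{-\lambda}$ and $z_{m+1}=z:=1-\gamma f>\alpha$.

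Set $\kappa_0=1/z$. Let $\theta'$ have odds $(1-\alpha/z)/(\gamma f)$ at each of the states $1,\dots,m$. By (6), under $\theta'$ we have $f_1=\dots=f_m=f$ and $f_0=\gamma/2$.

**Proof of (a).** Choose $m=\lceil k/16\rceil$ and $\lambda=\ell'/(8m)$. We have $m\le1+H\ell'/16$ and $\log(1/\gamma)\le\min\{\log2,\,2/H\}$. For $\nu=1$, the level of $\theta'$ is therefore

$$2+\log2+(m+1)\log\frac1\gamma+m\lambda\ \le\ 2+3\log2+\frac{\ell'}4\ \le\ \ell' .$$

Decrease $\nu$ until this level equals $\ell'$.

Sort the list as $\omega_1\ge\omega_2\ge\cdots$, padding it with zeros if necessary. Form $\theta$ from $\theta'$ by adding $\omega_i/2$ to the right logit and $-\omega_i/2$ to the left logit at each state $1\le i\le m$. Apply any remaining entries in the same way at extra, unreachable states. Then

$$\Omega:=\sum_{i=1}^m\omega_i\ \ge\ \frac{450}{16}(\ell-\ell')\ >\ 28(\ell-\ell'). \tag{7}$$

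From now on, $f_i$ and $z_i$ refer to $\theta$. Backward induction in (6) shows that $f_i\le f$ and $z_i\ge z$ for $i\ge1$. The increase in level is $d=\sum_{i=0}^md_i$, where

$$d_i=\log\frac f{f_i}\ge0\quad(i\ge1),\qquad d_0=\log\frac{1+z_1/z}2\ge\frac12\log\frac{z_1}z .$$

Divide the second identity in (6) by its counterpart for $\theta'$, take logarithms, and sum over $1\le i\le m$. This gives

$$\Omega=\log\frac{z_1}z+\sum_{i=1}^md_i+\sum_{i=1}^m\log\Big(1+\frac{\alpha}{z-\alpha}\cdot\frac{z_i-z}{z_i}\Big).$$

Since $z_i-z=\gamma f(1-e^{-d_i})\le d_i$, we obtain

$$\Omega\le2d+\frac\alpha{z-\alpha}\min\Big\{m,\frac dz\Big\}. \tag{8}$$

Let $X=\sqrt{H\ell/\ell'}\ge\sqrt2$. From $k\le\ell'X/\sqrt8$ and $\ell'\ge6$, we get $m\le1+k/16\le\ell'X/7$. Hence

$$\frac1{1-e^{-\lambda}}\le1+\frac1\lambda\le1+\frac{8X}7\le2X .$$

We also have $z\ge1-e^{-\lambda}$, $z-\alpha=\gamma^2(1-e^{-\lambda})$ and $\alpha/\gamma^2\le6/H$. Substituting in (8) yields

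$$\Omega\le2d+\min\{2\ell,\ 24\,d\,\ell/\ell'\}.$$

Suppose that $d\le\ell-\ell'$. The minimum is then at most $26(\ell-\ell')$: use its second entry if $\ell\le13\ell'/12$, and its first entry otherwise. So $\Omega\le28(\ell-\ell')$, contradicting (7). Thus $\ell(\theta)>\ell$.

**Proof of (b).** For $x\in(0,\gamma)$, the odds that make $x$ a fixed point of (6) are

$$\kappa(x)=\frac{\gamma-x}{x(1-\gamma x)}=\frac1x\Big(1-\frac{1+x}{H(1-\gamma x)}\Big).$$

This function is strictly decreasing. For fixed $a>0$, the second expression shows that $\sqrt H\log\kappa(e^{-a/\sqrt H})\to a-2/a$ as $H\to\infty$.

For large $H$, take $\nu=1$ and choose $\lambda$ so that $f=e^{-1/\sqrt H}$. Keep $\theta'$ as above, and let $\theta$ have odds $\kappa(f^2)$ at states $1,\dots,m$. These $m$ oscillations all equal $\omega=\log(\kappa(f^2)/\kappa(f))$, and $\omega\sqrt H\to2$.

Fix $H$ and let $m\to\infty$. Under $\theta$, the sequence $f_m,f_{m-1},\dots$ decreases to the unique fixed point $f^2$, while $f_0$ stays bounded away from zero. Therefore

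$$\ell(\theta')\sim m/\sqrt H,\qquad\ell(\theta)\sim2m/\sqrt H,\qquad k\sim m/2 .$$

The ratio of the left side of (3) to its right side tends to $2/(\omega\sqrt H)$. This tends to $1$ as $H\to\infty$. ∎

**Proof of Corollary 1.** The lower bound follows from (1) and (3). For the upper bound, use the construction in (a) with $\lceil k\rceil\le2k$ oscillations equal to $\omega=450(\ell-\ell')/k$. The perturbation has Euclidean norm $\omega\sqrt{\lceil k\rceil/2}\le\omega\sqrt k$. By continuity, it can be shortened until $\ell(\theta)=\ell$. ∎

### A.3 Proof of Theorem 3

Fix $\theta$ and a cost from (5). If $F(\theta)=0$, then $F\equiv0$ by Lemma 1, so assume $F(\theta)>0$. Put $\ell_F=2-\log F\ge2$ and $k=h\ell_F$.

**Gradient and trace.** Lemma 3 and (1) give

$$\|\nabla F\|_2\le\sqrt{2k}\,F=(H/2)^{1/4}\sqrt{F\psi(F)} . \tag{9}$$

With $J_s$ as in Lemma 3, Lemma 1 and (4) give

$$|\operatorname{tr}\nabla^2F|\le\|\nabla F\|_1=2\sum_sJ_s\le\sqrt{H/2}\;\psi(F). \tag{10}$$

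**Hessian.** We write the derivative of $U$ as a difference of two value functions and apply Lemma 3 to each. Fix $w$ and let $R=\|w\|_{(k)}$. If $R=0$, the policy is constant along $w$, so assume $R>0$.

Let dots denote derivatives along $w$, and put $\bar w(s)=\sum_a\pi w$. Differentiating $U=\sum_a\pi W$ gives

$$\dot U=g+\gamma P_\pi\dot U,\qquad g(s)=\sum_a\pi Aw,$$

$$\ddot U=\sum_a\pi A\,(w-\bar w)^2+2\sum_a\dot\pi\dot W+\gamma P_\pi\ddot U. \tag{11}$$

Freeze $g$ at $\theta$ and define new costs $c^\pm(s,a)=\max\{\pm g(s),0\}/R$, with associated values $U^\pm,W^\pm,F^\pm$. At $\theta$,

$$\dot U=R(U^+-U^-),\qquad\dot W=R(W^+-W^-)-g .$$

Since $\sum_a\dot\pi=0$, equations (4) and (11) imply

$$\ddot F=\sum_sD(s)\sum_a\pi A\,(w-\bar w)^2+2R\,(\partial_wF^+-\partial_wF^-). \tag{12}$$

Apply Lemma 3 to the original cost, starting from a single state $x$. It gives

$$R\,(U^++U^-)(x)\le\Lambda_w(U(x))\le\Lambda_w(1)=\|w\|_{(2h)}\le R .$$

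Thus $c^\pm\le U^\pm\le1$ and $W^\pm\le1+\gamma$, so Lemma 3 also applies to $c^\pm$. Starting the original cost from $\mu$ instead gives $F^++F^-\le\Lambda_w(F)/R=F$.

For $u\le F$, the monotonicity of $\|w\|_{(k)}/k$ gives $\Lambda_w(u)\le R\psi(u)/\ell_F$. Since $\psi$ is concave and increasing,

$$|\partial_wF^+|+|\partial_wF^-|\le\frac{2R\,\psi(F/2)}{\ell_F}=RF\Big(1+\frac{\log2}{\ell_F}\Big)\le1.35\,RF .$$

The function $(w-\bar w)^2$ has oscillation at most $\omega_s^2$ at $s$, and $J_s\le kF$. So the first term of (12) is at most $\sum_sJ_s\omega_s^2\le2kF\|w\|_2^2$ in absolute value. Using $R^2\le2k\|w\|_2^2$, we conclude that

$$\|\nabla^2F\|_{\rm op}\le7.4\,kF\le2.62\sqrt H\,\psi(F). \tag{13}$$

**The stated bounds.** With the first cost in (5), equations (9), (10) and (13) give the gap-dependent bounds. At any $\theta$, one of the other two costs has $F\le1/2$, and hence $\psi(F)\le1.35$. Using that cost gives the uniform bounds.

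**Converse.** Apply Corollary 1 to the levels $\ell_0+1$ and $\ell_0$. It gives a segment of length at most $450/\sqrt{h\ell_0}$ along which the gap falls from $\Delta_0$ to $\Delta_0/e$. Keep the part after the last point with gap $\Delta_0$. By the mean value theorem, it contains a point $\theta$ with $\Delta(\theta)\le\Delta_0$ and

$$M:=\|\nabla\Delta(\theta)\|_2\gtrsim H^{1/4}\Delta_0\sqrt{\ell_0}.$$

Let $\phi(t)=\Delta(\theta-t\nabla\Delta(\theta)/M)$, so that $\phi'(0)=-M$. Since $\phi>0$, its derivative first reaches $-M/2$ at some $t_1\le2\Delta_0/M$. On $[0,t_1]$ we have $\phi\le\Delta_0$. The mean value theorem gives a point of this interval where

$$\phi''\ge\frac{M^2}{4\Delta_0}\gtrsim\sqrt H\,\Delta_0\ell_0 .\qquad∎$$

### A.4 Proof of Theorem 4

Both quantities are at most $H$, and the bound on $S_\rho$ follows from Theorem 3.

The Gaussian Poincaré inequality bounds the standard deviation of $V(\theta+\rho Z)$ by $\rho\sup\|\nabla V\|_2$. The heat equation bounds $|\mathbb EV(\theta+\rho Z)-V(\theta)|$ by $\tfrac12\rho^2\sup|\operatorname{tr}\nabla^2V|$. Therefore

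$$G_\rho\le0.7\rho H^{5/4}+0.5\rho^2H^{3/2}.$$

This is at most $1.2\rho H^{5/4}$ when $\rho\le H^{-1/4}$. For larger $\rho$, the bound $H$ suffices.

For the lower bounds, put $d=\min\{1,\rho\sqrt{6h}/450\}$. Corollary 1 gives parameters $\theta,\theta'$ with levels $6+d$ and $6$, at distance at most $\rho$. Hence

$$S_\rho(\theta)\ge V(\theta)-V(\theta')=e^{-4}H(1-e^{-d})\gtrsim\min\{H,\rho H^{5/4}\}.$$

The pointwise minimum of the densities of $\mathcal N(\theta,\rho^2I)$ and $\mathcal N(\theta',\rho^2I)$ has mass at least $2\Pr(Z_1>1/2)>1/2$. Integrate the inequality

$$V(\theta)-V(\theta')\le|V(x)-V(\theta)|+|V(x)-V(\theta')|$$

against this minimum. The result is $G_\rho(\theta)+G_\rho(\theta')\ge\tfrac12(V(\theta)-V(\theta'))$, which proves the lower bound for $G_\rho$. ∎

### A.5 Helpful Lemmas

The lemmas hold for every nonnegative cost and every initial distribution.

**Lemma 1 (One state at a time).** *For all $\theta$ and $w$,*

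$$e^{-\sum_s\omega_s}F(\theta)\le F(\theta+w)\le e^{\sum_s\omega_s}F(\theta).$$

*Moreover, $|\partial^2F/\partial\theta(s,a)^2|\le|\partial F/\partial\theta(s,a)|$ for all $s,a$.*

*Proof.* Fix $s$ and the logits at all other states. Splitting at the first visit to $s$ gives $F=F_0+q_0U(s)$, with $F_0,q_0\ge0$. After action $a$ is taken at $s$, let $n_a\ge0$ be the expected discounted cost before the next visit to $s$. Let $q_a\le\gamma$ be the expected discount factor at that visit, counted as zero if there is none.

None of these numbers depends on $\theta(s,\cdot)$. Solving $U(s)=\sum_a\pi(a|s)(n_a+q_aU(s))$ yields

$$F=F_0+q_0\,\frac{\sum_ae^{\theta(s,a)}n_a}{\sum_ae^{\theta(s,a)}(1-q_a)} .$$

Adding $w(s,\cdot)$ multiplies the fraction, and hence $F$, by a factor in $[e^{-\omega_s},e^{\omega_s}]$. Changing the states in turn proves the first claim.

As a function of one logit, the displayed expression is an affine image of a shifted logistic function $\sigma$. The second claim follows from $|\sigma''|\le\sigma'$. ∎

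**Lemma 2 (All states at once).** *Suppose that $W_{\theta'}\le1+\gamma$ and that every oscillation of $\theta-\theta'$ is at most $\tau$. Let $p>1$ satisfy*

$$\tau\le\frac{p-1}H\qquad\text{or}\qquad\tau^2\le\frac{8(p-1)^2}{Hp}.$$

*Then $F(\theta)/e^2\ge\big(F(\theta')/e^2\big)^p$.*

*Proof.* Write $\pi',U',W'$ for the quantities at $\theta'$. Fix a state and let $Y=\log(\pi'/\pi)$, a function of the action with range at most $\tau$. Put $K(q)=\log\mathbb E_\pi e^{qY}$, so that $K(0)=K(1)=0$.

The second derivative of $K$ is a variance of $Y$, so it is at most $\tau^2/4$. Hence $K(q)-q(q-1)\tau^2/8$ is concave and vanishes at $0$ and $1$. It is therefore nonpositive for $q\ge1$. Also, $\min Y\le0$ implies that the slope of $K$ is at most $\tau$. For $q=p/(p-1)$, the hypothesis now gives

$$\frac{K(q)}{q-1}\le\min\Big\{\frac{q\tau^2}8,\ \tau\Big\}\le\frac{p-1}H .$$

Since $p/q=1/(q-1)$, Hölder's inequality yields

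$$U'(s)^p=\big(\mathbb E_\pi[e^YW']\big)^p\le e^{(p-1)/H}\,\mathbb E_\pi[W'^p]. \tag{14}$$

We have $W'=c+\gamma PU'\le1+\gamma\le e^\gamma$. By the mean value theorem and Jensen's inequality,

$$W'^p\le(\gamma PU')^p+p\,W'^{\,p-1}c\le\gamma^pP(U'^p)+p\,e^{\gamma(p-1)}c .$$

Insert this in (14), and use $\gamma e^{1/H}\le1$, $\gamma+1/H=1$ and $p\le e^{p-1}$. We obtain

$$U'^p\le e^{2(p-1)}\,\mathbb E_\pi c+\gamma P_\pi(U'^p).$$

Iterating gives $U'^p\le e^{2(p-1)}U$ at every state. Averaging over $\mu$ and applying Jensen's inequality proves the claim. ∎

**Lemma 3 (Influence of the states).** *Suppose that $W_\theta\le1+\gamma$, and put $J_s=\frac12D(s)\sum_a\pi(a|s)|A(s,a)|$. Then $J_s\le F$ and $\sum_sJ_s\le h\psi(F)$. Consequently, for every $w$,*

$$|\partial_wF|\le\sum_sD(s)\Big|\sum_a\pi Aw\Big|\le\sum_sJ_s\omega_s\le\Lambda_w(F),$$

*where $\Lambda_w(u)=u\,\|w\|_{(h(2-\log u))}$ and $\Lambda_w(0)=0$. The function $\Lambda_w$ is nondecreasing on $[0,e]$.*

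*Proof.* Since $\sum_a\pi A=0$, the positive and negative parts of $D(s)\pi A$ each have mass $J_s$. This gives $D(s)|\sum_a\pi Aw|\le J_s\omega_s$.

Let $v(s,a)=\mathbf 1\{A(s,a)<0\}$. By (4), the derivative of $F$ along the restriction of $v$ to one state $s$ is $-J_s$. Lemma 1 therefore gives $J_s\le F$. This also settles the case $F=0$, so assume $F>0$.

For $t>0$, let $p(t)>1$ solve $(p-1)^2=ph^2t^2$. Then $p(t)=1+ht+O(t^2)$. Lemma 2, with base point $\theta$ and $\tau=t$, gives

$$F(\theta+tv)\ge e^2\big(F(\theta)/e^2\big)^{p(t)} .$$

The two sides agree at $t=0$. Comparing right derivatives gives $-\sum_sJ_s\ge-h\psi(F)$.

Finally, $\Lambda_w(u)$ is the maximum of $\sum_sj_s\omega_s$ subject to $0\le j_s\le u$ and $\sum_sj_s\le h\psi(u)$. This description proves both the last inequality and the monotonicity. ∎
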